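\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Overlap Distribution and Pure States on the Nishimori Line\\
of the Finite-Dimensional Ising Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the overlap distribution on the Nishimori line of the finite-range $\pm J$ model on $\Z^d$ is one delta function in a large box with plus boundary condition, and a symmetric pair of delta functions in the infinite-volume free state. This holds in zero field, in every dimension and at every concentration $1/2<p<1$ of ferromagnetic bonds. Nishimori and Sherrington had shown that the overlap and the magnetization have the same distribution, and had taken the simple form of the latter as known. For all but countably many $p$ we prove more. Every translation-covariant Gibbs state is a mixture of one pure state and its spin reversal. The overlap is close to $\pm q$ in most large windows, up to a probability exponentially small in the volume, uniformly over all boundary conditions, including those that depend on the couplings. At any fixed accuracy this estimate extends to a neighbourhood of the given point in the phase diagram. The zero-field overlap over a whole box with free or periodic boundary condition is not determined.
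\end{abstract}

\section*{Introduction}

It is widely accepted that replica symmetry breaking (RSB) does not occur on the Nishimori line. For finite-dimensional systems the standard argument is that of Nishimori and Sherrington \cite{NS}. They proved by gauge transformation that the distribution $P_q$ of the overlap equals the distribution $P_m$ of the magnetization on the line. Absence of RSB follows if $P_m$ consists of at most two delta functions, and this was used without proof. By their own identity, however, the premise is equivalent to the conclusion. Nor is it automatic. Two disjoint copies of an ordered system already give a third peak, and models with correlated disorder can have an anomalous $P_m$, or show signs of RSB, on the Nishimori line \cite{N24,DB}.

Rigorous work since then has mostly relied on an added perturbation or on mean-field structure. Overlaps concentrate in Bayesian inference once a small amount of side information is supplied \cite{BP}, and at points of differentiability of the free energy in mean-field tensor models \cite{CI}. On amenable graphs the boundary is irrelevant if a positive density of spins is revealed \cite{EM,ACGP}. On $\Z^d$, El Alaoui \cite{EA} obtained concentration of the squared overlap in blocks, with additional Gaussian couplings of large range and under an unproved assumption on the free energy. Recently Itoi and Sakamoto \cite{IS} reported self-averaging, for almost all parameters, of the overlap in a Gaussian random field and of the bond overlap for Gaussian couplings. None of these results covers the $\pm J$ model in zero field.

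We treat that model here, on $\Z^d$ with interactions of finite range. We first prove the delta-function structure at every point $1/2<p<1$ of the line, for the plus boundary condition and for the infinite-volume free state. We then show that, wherever the free energy along the line is differentiable, local properties of the system in most of the volume are those of a single pair of pure states, whatever the boundary condition. Differentiability fails at countably many points at most. This second result is a counterpart for a frustrated system of Lebowitz's theorem on the phases of the ferromagnet \cite{Leb}, and it comes with an exponential estimate that is stable under small changes of temperature and concentration.

\section*{Gauge theory in finite and infinite volume}

Fix $d\ge1$ and a finite set $\mathcal D=-\mathcal D\subset\Z^d\setminus\{0\}$ containing the unit vectors, and let $\rho$ be the largest sup-norm of its elements. The bonds are the pairs $e=\{i,j\}$ with $i-j\in\mathcal D$. We write $S_A=\prod_{i\in A}S_i$ for a finite set $A$ of sites, so that $S_e=S_iS_j$. The Hamiltonian is
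\begin{equation}
 H=-J\sum_e\tau_eS_e ,
\end{equation}
where the signs $\tau_e$ are independent and equal to $+1$ with probability $p\in(1/2,1)$. Square brackets denote the average over $\tau$. Put $K=\beta J$, $K_p=\frac12\log\frac p{1-p}$ and $\theta=\tanh K_p=2p-1$. Unless stated otherwise we are on the Nishimori line $K=K_p$.

For a finite set $V$, let $B(V)$ be the set of bonds with both ends in $V$, and $\bar B(V)$ the set of those with at least one end in $V$. The thermal average with free boundary condition, which uses $B(V)$, is $\av{\cdot}^0_V$. The average with the outside spins fixed to $\xi$, which uses $\bar B(V)$, is $\av{\cdot}^\xi_V$, and $\av{\cdot}_V^+$ is the case $\xi\equiv1$. The symbol $\#$ stands for $0$ or $+$. Finally, $\Lambda_L=\{-L,\dots,L\}^d$ and $N=|\Lambda_L|$.

For a spin configuration $\xi$ on $\Z^d$, write $(\tau\xi)_e=\tau_e\xi_e$. The substitution $S_i\to S_i\xi_i$ gives, for $A\subset V$,
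\begin{equation}\label{gauge}
 \av{S_A}^0_V(\tau)=\xi_A\av{S_A}^0_V(\tau\xi),\qquad
 \av{S_A}^\xi_V(\tau)=\xi_A\av{S_A}^+_V(\tau\xi).
\end{equation}
We shall use three consequences of gauge symmetry and one elementary formula. They are essentially known, and we include the short derivations.

\paragraph{Independence of the local energies \cite{N81,Nbook}.}
Draw $\tau$, and then draw $S$ from $\av{\cdot}^\#_V$. The joint probability is proportional to
\[
 \exp\Big(K\sum_e\tau_e+K\sum_e\tau_eS_e\Big)\Big/Z^\#_V(\tau),
\]
where the sums run over the bonds in use. The partition function satisfies $Z_V^\#(\tau S)=Z_V^\#(\tau)$, so this probability is invariant under $(\tau,S)\mapsto(\tau S,S)$. Hence
\begin{equation}\label{iid}
 \text{the local energies $\tau_eS_e$ are independent, with the same law as the $\tau_e$.}
\end{equation}

\paragraph{Correlations as conditional expectations \cite{Iba}.}
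Let $\sigma_i$ be independent symmetric signs, independent of $\tau$, and put $y=\tau\sigma$. We write $\E$ for the average over $\sigma$ and $\tau$. Bayes' formula and (\ref{gauge}) give, for $A\subset V$,
\begin{equation}\label{bayes}
 \E\big(\sigma_A\mid y_e,\,e\in B(V)\big)=\sigma_A\av{S_A}^0_V(\tau),\qquad
 \E\big(\sigma_A\mid y;\ \sigma_i,\,i\notin V\big)=\sigma_A\av{S_A}^+_V(\tau).
\end{equation}
As $V$ grows, the first conditioning increases and the second decreases. The martingale convergence theorems therefore show that $\av{S_A}^\#_{\Lambda_L}$ converges almost surely and in $L^2$. The limits define Gibbs states $\mu^0_\tau$ and $\mu^+_\tau$, with averages $\av{\cdot}^0$ and $\av{\cdot}^+$. Translated boxes give the same limiting $\sigma$-fields, so both states are translation covariant. The spin reversal of $\mu_\tau^+$ is denoted by $\mu_\tau^-$. Statement (\ref{iid}) passes to the limit.

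\paragraph{Identities and monotonicity \cite{N81,MNC,Kit}.}
Conditional expectations are orthogonal projections. Thus (\ref{bayes}) gives
\begin{equation}\label{ident}
 \big[\av{S_A}^\#_V\big]=\big[(\av{S_A}^\#_V)^2\big],
\end{equation}
also in infinite volume, and, for $A\subset V\subset V'$,
\begin{equation}\label{mono}
 [\av{S_A}^0_V]\le[\av{S_A}^0_{V'}]\le[\av{S_A}^0]\le[\av{S_A}^+]\le[\av{S_A}^+_{V'}]\le[\av{S_A}^+_V].
\end{equation}
By (\ref{ident}), the product $(S^1_iS^2_i)_i$ of two replicas has the same disorder-averaged law as a single replica $(S_i)_i$. This contains the relation $P_q=P_m$ of \cite{NS}.

\paragraph{Local changes of the couplings \cite{AW}.}
For a finite set $F$ of bonds, let $\tau^F$ be $\tau$ with the signs in $F$ reversed, and put $G_F=\prod_{e\in F}e^{-2K\tau_eS_e}$. For every local function $g$ of the spins, almost surely,
\begin{equation}\label{flip}
 \av{g}^\#(\tau^F)=\frac{\av{g\,G_F}^\#(\tau)}{\av{G_F}^\#(\tau)} .
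\end{equation}
Indeed, this holds in every large box, and the law of $\tau^F$ has density at most $(p/(1-p))^{|F|}$ with respect to that of $\tau$.

If $|A|$ is even, then $S_A=\prod_{e\in F}S_e$ for some finite $F$. To find $F$, join the sites of $A$ in pairs by paths and keep the bonds used an odd number of times. Since $\tau_eS_e=(\cosh2K-G_{\{e\}})/\sinh2K$, we have
\begin{equation}\label{span}
 S_A=\Big(\prod_{e\in F}\tau_e\Big)\sum_{F'\subset F}a_{F'}\,G_{F'},
\end{equation}
with coefficients that depend only on $K$, $|F|$ and $|F'|$.

\section*{Order parameters and pure states}

\subsection*{Definitions and the main results}

The magnetization and the overlap in the window $\Lambda_w$ are
\begin{equation}
 m_w=\frac1{|\Lambda_w|}\sum_{i\in\Lambda_w}S_i,\qquad
 R_w=\frac1{|\Lambda_w|}\sum_{i\in\Lambda_w}S^1_iS^2_i .
\end{equation}
In the system on $\Lambda_L$, the disorder-averaged laws of $m_L$ and $R_L$ are the functions $P_m$ and $P_q$ of \cite{NS}. Define
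\begin{equation}
 q=[\av{S_0}^+]=[(\av{S_0}^+)^2].
\end{equation}
For $d\ge2$ and $p$ near $1$, $q$ is positive by a Peierls argument (see \cite{HM} for the square lattice).

The first result has no exceptional values of $p$. In particular it holds at the multicritical point.

\begin{theorem}\label{T1}
Let $p\in(1/2,1)$ and $K=K_p$.
\begin{enumerate}
\item[(a)] With plus boundary condition, $P_m$ and $P_q$ converge to $\delta_q$:
\[
 \lim_{L\to\infty}\big[\av{(m_L-q)^2+(R_L-q)^2}^+_{\Lambda_L}\big]=0 .
\]
The same holds with $\av{\cdot}^+$ in place of $\av{\cdot}^+_{\Lambda_L}$. The state $\mu^+_\tau$ is almost surely pure, that is, extremal.
\item[(b)] There is a nonrandom $q_0\in[0,q]$ with the following property. For almost every $\tau$, if the replicas are drawn independently from $\mu^0_\tau$, then $m_w$ and $R_w$ converge almost surely as $w\to\infty$, and each limit has the law
\[
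 \tfrac12\big(\delta_{q_0}+\delta_{-q_0}\big).
\]
\end{enumerate}
\end{theorem}

To discuss arbitrary boundary conditions we introduce the free energy along the line,
\begin{equation}
 f(p)=\lim_{L\to\infty}\frac1N\big[\log Z^0_{\Lambda_L}\big]\qquad(K=K_p),
\end{equation}
and call $p$ \emph{regular} if $f$ is differentiable at $p$.

An \emph{even observable} is a function $\phi(\tau,S^1,\dots,S^n)$ of the spins in some $\Lambda_w$ and the bonds in $B(\Lambda_w)$ that is unchanged when any one replica is reversed. Examples are $|m_w|$, $|R_w|$ and $S^1_eS^2_e$. Let $\phi_x$ be its translate by $x$, and put
\begin{equation}
 \mathcal A_L\phi=\frac1{|\Lambda_{L-w}|}\sum_{x\in\Lambda_{L-w}}\phi_x,\qquad
 \bar\phi=[\av{\phi}^+],
\end{equation}
where the replicas in $\bar\phi$ are drawn independently from $\mu^+_\tau$. For an arbitrary function $U$ of the spins of the $n$ replicas in $\Lambda_L$, let $\av{\cdot}_{L,U}$ be the average with weight
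\begin{equation}
 \exp\Big(K_p\sum_{a=1}^n\sum_{e\in B(\Lambda_L)}\tau_eS^a_e+U(S^1,\dots,S^n)\Big).
\end{equation}

\begin{theorem}\label{T2}
All but countably many $p\in(1/2,1)$ are regular. If $p$ is regular, the following hold.
\begin{enumerate}
\item[(a)] Almost surely $\mu^0_\tau=\frac12(\mu^+_\tau+\mu^-_\tau)$, and hence $q_0=q$.
\item[(b)] For every even observable $\phi$ and every $\epsilon>0$ there are $\delta>0$ and $L_0$ such that, for $L\ge L_0$ and $|p'-p|\le\delta$,
\begin{equation}\label{main}
 \Big[\ \sup_{\|U\|_\infty\le\delta N}\big\langle\mathbf 1\{|\mathcal A_L\phi-\bar\phi|>\epsilon\}\big\rangle_{L,U}\Big]_{p'}\le e^{-\delta N}.
\end{equation}
Here $[\cdot]_{p'}$ is the disorder average at concentration $p'$, while $\bar\phi$ refers to $p$.
\end{enumerate}
If $p$ is not regular, both (a) and (b) are false.
\end{theorem}

The supremum in (\ref{main}) is taken inside the disorder average, so $U$ may depend on the couplings in any way. A fixed, periodic or antiperiodic boundary condition corresponds to $\|U\|_\infty=O(L^{d-1})$. A small field, or a small change in the temperature of each replica separately, is also included.

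For the consequences, let $Q_L=|B(\Lambda_L)|^{-1}\sum_{e\in B(\Lambda_L)}S^1_eS^2_e$ be the bond overlap. Let $B_0$ contain one bond from each translation class, and put $\bar Q=|B_0|^{-1}\sum_{e\in B_0}[(\av{S_e}^+)^2]$.

\begin{corollary}\label{C1}
Let $p$ be regular and $\epsilon>0$. For every sufficiently large $w$, the bound (\ref{main}) holds, with suitable $\delta$ and $L_0$, for the event that one of the following fails:
\begin{enumerate}
\item[(i)] in a fraction at least $1-\epsilon$ of the translates of $\Lambda_w$ inside $\Lambda_L$, both $|m_w|$ and $|R_w|$ are within $\epsilon$ of $q$;
\item[(ii)] $|Q_L-\bar Q|\le\epsilon$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{C2}
Let $p$ be regular.
\begin{enumerate}
\item[(a)] For almost every $\tau$ the following holds simultaneously for all Gibbs states of $\tau$ at $K=K_p$. If replicas are drawn independently from any such states, then $\mathcal A_L\phi\to\bar\phi$ almost surely for every even observable. In particular $Q_L\to\bar Q$.
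\item[(b)] For every $\epsilon>0$ there is a neighbourhood of $(K_p,p)$ in the phase diagram at each point of which, for almost every $\tau$ and any two Gibbs states, $\limsup_L|Q_L-\bar Q|\le\epsilon$ almost surely.
\item[(c)] Every measurable, translation-covariant family of Gibbs states at $K=K_p$ is almost surely of the form $\lambda\mu^+_\tau+(1-\lambda)\mu^-_\tau$ with a constant $\lambda\in[0,1]$. The two states coincide if and only if $q=0$.
\end{enumerate}
\end{corollary}

Part (c) applies to the barycentre of any translation-covariant metastate, so such a metastate involves only the two pure states $\mu^\pm_\tau$.

Part (b) bears on the discussion of the mixed phase in \cite{NS}, where the argument could not exclude RSB with finitely many steps next to the line. We now see that the support of the bond overlap shrinks to one point as a regular point of the line is approached, whatever the form of RSB. We do not claim that RSB is strictly absent off the line.

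Windows, whose use was advocated in \cite{NS98}, are needed in Corollary \ref{C1} because a boundary condition may impose a macroscopic interface between the two states. An infinitesimal field removes such interfaces.

\begin{corollary}\label{C3}
Let $p$ be regular and $b_L=o(N)$. For two replicas take $U=\sum_{a=1,2}\big(h\sum_iS^a_i+b^a(S^a)\big)$. Then
\[
 \lim_{h\downarrow0}\ \limsup_{L\to\infty}\Big[\sup_{\|b^1\|_\infty,\|b^2\|_\infty\le b_L}\big\langle|m_L(S^1)-q|+|R_L-q|\big\rangle_{L,U}\Big]=0 .
\]
\end{corollary}

\subsection*{Proof for the plus and free states}

We begin with Theorem \ref{T1}(a). Put $q^{(\ell)}=[\av{S_0}^+_{\Lambda_\ell}]$, which decreases to $q$. Suppose that $\Lambda_{\ell+\rho}+i$ and $\Lambda_{\ell+\rho}+j$ are disjoint and contained in $\Lambda_L$. For $V=(\Lambda_\ell+i)\cup(\Lambda_\ell+j)$, the average $\av{S_iS_j}^+_V$ is a product of two independent factors. By (\ref{mono}),
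\[
 [\av{S_iS_j}^+_{\Lambda_L}]\le(q^{(\ell)})^2 .
\]
This applies to all but a fraction $o(1)$ of the pairs as $L\to\infty$. Also $[\av{S_i}^+_{\Lambda_L}]\ge q\ge0$ for every $i\in\Lambda_L$. Hence
\[
 \limsup_{L\to\infty}\big[\av{(m_L-q)^2}^+_{\Lambda_L}\big]\le(q^{(\ell)})^2-q^2 .
\]
Let $\ell\to\infty$, and recall that $R_L$ has the same averaged law as $m_L$. The same estimates hold for $\av{\cdot}^+$.

For purity, draw $S$ from $\mu_\tau^+$ and consider
\[
 Y_L=\av{S_A}^S_{\Lambda_L}(\tau)=S_A\av{S_A}^+_{\Lambda_L}(\tau S).
\]
This is the conditional expectation of $S_A$ given the spins outside $\Lambda_L$, so $\av{Y_L}^+=\av{S_A}^+$. By (\ref{iid}),
\[
 [\av{Y_L^2}^+]=[(\av{S_A}^+_{\Lambda_L})^2]\longrightarrow[(\av{S_A}^+)^2].
\]
The thermal variance of $Y_L$ thus tends to zero in mean. On the other hand, $Y_L$ converges to the conditional expectation of $S_A$ given the tail $\sigma$-field. That conditional expectation is therefore constant for every $A$, so the tail is trivial and $\mu^+_\tau$ is extremal \cite[Theorem 7.7]{Geo}.

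For part (b) we first prove that, for sets $A$ and $A'$ of even size,
\begin{equation}\label{mixing}
 [\av{S_AS_{A'+x}}^0]\longrightarrow[\av{S_A}^0]\,[\av{S_{A'}}^0]\qquad(|x|\to\infty).
\end{equation}
The point is that $g(\tau)=\av{S_A}^0$ is a fixed measurable function of independent variables, and so is insensitive to remote bonds. Translation ergodicity was used in a related way by Newman and Stein \cite{NS96}.

Let $F$ be a finite set of bonds and $g'$ a function of finitely many $\tau_e$. For large $|x|$ we have $g'(\tau^{F+x})=g'(\tau)$, whence
\[
 \big[|g(\tau^{F+x})-g(\tau)|\big]\le\Big(1+\Big(\frac p{1-p}\Big)^{|F|}\Big)\big[|g-g'|\big].
\]
The right side can be made arbitrarily small, so the left side tends to zero. By (\ref{flip}),
\[
 \av{S_AG_{F+x}}^0-\av{S_A}^0\av{G_{F+x}}^0=\av{G_{F+x}}^0\,\big(g(\tau^{F+x})-g(\tau)\big),
\]
and this tends to zero in $L^1$ because $G_{F+x}\le e^{2K|F|}$. Applying (\ref{span}) to $A'+x$, we find that
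\[
 \av{S_AS_{A'+x}}^0-\av{S_A}^0\av{S_{A'+x}}^0\to0\quad\text{in }L^1 .
\]
Translation covariance and the mixing property of the product law of $\tau$ now give (\ref{mixing}).

Let $\nu$ be the disorder average of $\mu_\tau^0$. It is translation invariant. By the ergodic theorem for cubes in $\Z^d$, $m_w$ converges $\nu$-almost surely and in $L^2$ to a translation-invariant variable $m_\infty$. Put $\eta_w=\nu(|m_w-m_\infty|)$, and let $m_{w,x}$ be the magnetization in $\Lambda_w+x$. For every $x$,
\[
 \big|\nu(m_\infty^4)-\nu(m_w^2\,m_{w,x}^2)\big|\le4\eta_w .
\]
Since $m_w^2$ is a combination of even spin products, (\ref{mixing}) gives $\nu(m_w^2m_{w,x}^2)\to\nu(m_w^2)^2$ as $|x|\to\infty$. Letting $w\to\infty$ afterwards, we obtain
\[
 \nu(m_\infty^4)=\nu(m_\infty^2)^2 .
\]
So $|m_\infty|$ is almost surely a constant $q_0$. By (\ref{mono}), $q_0^2=\lim_w[\av{m_w^2}^0]\le\lim_w[\av{m_w^2}^+]=q^2$.

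The product of two replicas also has the law $\nu$, so $R_w$ converges almost surely to a limit of modulus $q_0$. By Fubini's theorem both statements hold for almost every fixed $\tau$. The two signs are equally likely because $\mu^0_\tau$ is invariant under spin reversal. \qed

\subsection*{Comparison of the two states}

\begin{lemma}\label{L1}
The limit $f(p)$ exists, and all but countably many $p$ are regular. Moreover, $p$ is regular if and only if $\av{S_e}^0=\av{S_e}^+$ almost surely for every bond $e$.
\end{lemma}

\begin{proof}
We compute the entropy of $y$ with the two boundary conditions. The link between $f$ and the entropy of the frustration is due to Nishimori \cite{N86}. The formula for the derivative is the generalized area theorem of coding theory \cite{MMRU}. Comparisons of boundary conditions through such a formula were made, in the presence of revealed spins, in \cite{EM,ACGP}.

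Use $\theta\in[0,1)$ as the parameter. Let $\mathcal H^0_L$ be the Shannon entropy of $(y_e)_{e\in B(\Lambda_L)}$. Let $\mathcal H^+_L$ be the conditional entropy of $(y_e)_{e\in\bar B(\Lambda_L)}$ given the $\sigma_i$ with $i\notin\Lambda_L$. These spins are independent of the first family, so
\begin{equation}\label{surface}
 0\le\mathcal H_L^+-\mathcal H_L^0\le|\bar B(\Lambda_L)\setminus B(\Lambda_L)|\log2=O(L^{d-1}).
\end{equation}
The probability of $(y_e)_{e\in B(\Lambda_L)}$ is $2^{-N}(2\cosh K)^{-|B(\Lambda_L)|}Z^0_{\Lambda_L}(y)$. As $Z^0_{\Lambda_L}(y)=Z^0_{\Lambda_L}(\tau)$, we get
\begin{equation}\label{Hf}
 \mathcal H^0_L=N\log2+|B(\Lambda_L)|\log(2\cosh K)-[\log Z^0_{\Lambda_L}].
\end{equation}

Let $c^\#_{e,V}$ be the conditional expectation of $\sigma_e$ as in (\ref{bayes}), but with $y_e$ omitted from the conditioning. It converges, almost surely and in $L^2$, to a limit $c^\#_e$ as $V=\Lambda_L$ grows, and $c^0_e$ is a conditional expectation of $c^+_e$.

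For a moment give each bond its own parameter $\theta_e$. In the chain rule for the entropy, place $y_e$ last. Only the last term depends on $\theta_e$, and it is the average entropy of a sign with mean $\theta_ec^\#_{e,\Lambda_L}$. The entropy of a sign with mean $u$ has derivative $-\artanh u$. Summing over the bonds in use, we obtain
\begin{equation}\label{deriv}
 -\frac{d\mathcal H^\#_L}{d\theta}=\sum_e\E\,\psi_\theta\big(c^\#_{e,\Lambda_L}\big),\qquad
 \psi_\theta(c)=c\artanh(\theta c)=\sum_{k\ge0}\frac{\theta^{2k+1}c^{2k+2}}{2k+1}.
\end{equation}

The function $\psi_\theta$ is convex on $[-1,1]$, strictly so for $\theta>0$, and it is nondecreasing in $\theta$. By Jensen's inequality, the numbers $\E\psi_\theta(c^\#_{e,V})$ and their limits are ordered as in (\ref{mono}). They are also nondecreasing in $\theta$. Indeed, for $\theta<\theta'$ the variables $y$ at $\theta$ can be obtained from those at $\theta'$ by multiplying by independent signs of mean $\theta/\theta'$. The variable $c^\#_{e,V}$ at $\theta$ is then a conditional expectation of the one at $\theta'$, and Jensen's inequality applies again.

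Define
\[
 I^\#(\theta)=\sum_{e\in B_0}\E\,\psi_\theta(c^\#_e).
\]
The function $I^0$ is a supremum of continuous nondecreasing functions, and so is nondecreasing and left-continuous. Likewise $I^+$ is an infimum of such functions, and is nondecreasing and right-continuous.

For fixed $\ell$, all but $o(N)$ of the bonds in (\ref{deriv}) have the form $e+x$ with $e\in B_0$ and $\Lambda_\ell+x\subset\Lambda_L$. The corresponding term lies between $\E\psi_\theta(c^\#_{e,\Lambda_\ell})$ and $\E\psi_\theta(c^\#_e)$. Letting $L$ and then $\ell$ tend to infinity, we see that the sum in (\ref{deriv}), divided by $N$, converges to $I^\#(\theta)$. Each term is bounded by $\artanh\theta$. Dominated convergence and (\ref{surface}) give
\begin{equation}
 \lim_{L\to\infty}\frac{\mathcal H^0_L}N=|B_0|\log2-\int_0^\theta I^0(t)\,dt=|B_0|\log2-\int_0^\theta I^+(t)\,dt .
\end{equation}
This limit is a concave function of $\theta$, with left derivative $-I^0$ and right derivative $-I^+$. By (\ref{Hf}), $f$ exists and differs from minus this limit by a smooth function. So $p$ is regular exactly when $I^0(\theta)=I^+(\theta)$, which fails for at most countably many $\theta$.

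By strict convexity, $I^0(\theta)=I^+(\theta)$ if and only if $c^0_e=c^+_e$ almost surely for all $e$. Finally, Bayes' formula gives
\[
 \sigma_e\av{S_e}^\#=\frac{c^\#_e+\theta y_e}{1+\theta y_ec^\#_e},
\]
which is a strictly increasing function of $c^\#_e$.
\end{proof}

We can now prove Theorem \ref{T2}(a). Let $p$ be regular. By Lemma \ref{L1}, for almost every $\tau$ the equality $\av{S_e}^0=\av{S_e}^+$ holds for all $e$, at $\tau$ and at all of its finite modifications. Write $F=\{e_1,\dots,e_k\}$ and $F_j=\{e_1,\dots,e_j\}$. Then (\ref{flip}) gives
\[
 \av{G_F}^\#(\tau)=\prod_{j=1}^k\av{G_{\{e_j\}}}^\#\big(\tau^{F_{j-1}}\big).
\]
Each factor is an affine function of a single bond correlation, so $\av{G_F}^0=\av{G_F}^+$. By (\ref{span}),
\begin{equation}\label{even}
 \av{S_A}^0=\av{S_A}^+\quad\text{almost surely, for every $A$ of even size.}
\end{equation}
The odd correlations of both $\mu^0_\tau$ and $\frac12(\mu^+_\tau+\mu^-_\tau)$ vanish, so these measures are equal.

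Suppose instead that $p$ is not regular. Then for some $e$ we have $\av{S_e}^0\ne\av{S_e}^+$ with positive probability, and (a) fails. Since $\sigma_e\av{S_e}^0$ is an orthogonal projection of $\sigma_e\av{S_e}^+$, (\ref{ident}) gives $[\av{S_e}^0]<[\av{S_e}^+]$. For $\phi=S_e$, $U=0$ and $p'=p$, the mean of $\mathcal A_L\phi$ is at most $[\av{S_e}^0]$ by (\ref{mono}). It stays a fixed amount below $\bar\phi$, and so (b) fails as well.

\subsection*{Proof of the uniform estimate}

We turn to Theorem \ref{T2}(b). Inside a block, each replica is in equilibrium with the boundary condition formed by its own outer spins. A gauge transformation by that replica turns this into the plus boundary condition, and by (\ref{iid}) the transformed couplings are again independent. Hence (\ref{even}) can be applied block by block.

We use Hoeffding's inequality \cite{Hoe}. If $M$ independent variables each take values in an interval of length $2$, their average differs from its mean by more than $t$ with probability at most $2e^{-Mt^2/2}$.

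Let $\mathbb P$ be the joint law of $\tau$, at concentration $p$, and of $n$ replicas drawn independently from $\av{\cdot}^0_{\Lambda_L}$. It suffices to find $c>0$ such that, for large $L$,
\begin{equation}\label{annealed}
 \mathbb P\big(|\mathcal A_L\phi-\bar\phi|>\epsilon\big)\le e^{-cN}.
\end{equation}
Indeed, a term $U$ with $\|U\|_\infty\le\delta N$ multiplies any thermal probability by at most $e^{2\delta N}$. Replacing $p$ by $p'$ multiplies the probability of any configuration of $\tau$ on $B(\Lambda_L)$ by at most $\exp\big(\delta|B_0|N/(1-p)\big)$. So (\ref{main}) follows once $\delta\big(3+|B_0|/(1-p)\big)\le c$.

An even observable is a finite linear combination of terms
\[
 \phi=\chi(\tau)\prod_{a=1}^nS^a_{A_a},\qquad|\chi|\le1,\quad|A_a|\text{ even},
\]
with $\chi$ local. It is enough to prove (\ref{annealed}) for one such term. Put $t=\epsilon/(8n)$. By (\ref{even}) and the $L^2$ convergence of the finite-volume correlations, we can fix $\ell\ge w$ so that, for every $a$,
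\begin{equation}\label{choice}
 [\Delta^a]\le t,\qquad\big[\big|\av{S_{A_a}}^0_{\Lambda_\ell}-\av{S_{A_a}}^+\big|\big]\le t,
 \qquad\text{where }\ \Delta^a=\big|\av{S_{A_a}}^+_{\Lambda_\ell}-\av{S_{A_a}}^0_{\Lambda_\ell}\big| .
\end{equation}
Note that $\Delta^a$ takes values in $[0,2]$ and depends only on the couplings in $B(\Lambda_{\ell+\rho})$.

For $x\in\Lambda_{L-\ell-\rho}$ define
\[
 Y_x=\chi_x(\tau)\prod_a\av{S_{A_a+x}}^{S^a}_{\Lambda_\ell+x}(\tau),\qquad
 W_x=\chi_x(\tau)\prod_a\av{S_{A_a+x}}^0_{\Lambda_\ell+x}(\tau).
\]
Divide these sites $x$ into residue classes modulo $k=2(\ell+\rho)+1$ in each coordinate. Within a class the boxes $\Lambda_{\ell+\rho}+x$ are disjoint. For large $L$, every class has at least $N/(2k^d)$ members. Fix a class. We make three comparisons of averages over it.

\emph{First comparison.} Condition on $\tau$ and on the spins of all replicas outside the boxes $\Lambda_\ell+x$ of the class. No bond joins two of these boxes. The $\phi_x$ are therefore conditionally independent, with conditional means $Y_x$. Apart from an exceptional event, the averages of $\phi_x$ and of $Y_x$ differ by at most $t$.

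\emph{Second comparison.} All factors in $Y_x$ and $W_x$ have modulus at most one. Using (\ref{gauge}) with $\xi=S^a$ for the $a$th factor, we get
\[
 |Y_x-W_x|\le\sum_{a=1}^n\Delta^a_x(\tau S^a).
\]
By (\ref{iid}), for each fixed $a$ the variables $\Delta_x^a(\tau S^a)$ of the class are independent under $\mathbb P$, with mean $[\Delta^a]\le t$. Apart from $n$ exceptional events, the averages of $Y_x$ and of $W_x$ differ by at most $2nt$. No independence between different $a$ is needed.

\emph{Third comparison.} The $W_x$ of the class are independent. By (\ref{choice}), their common mean is within $nt$ of $\bar\phi$. Apart from an exceptional event, their average is within $(n+1)t$ of $\bar\phi$.

By Hoeffding's inequality, each exceptional event has probability at most $2\exp(-Nt^2/(4k^d))$. There are $(n+2)k^d$ of them over all classes. Outside their union, the average of $\phi_x$ over $\Lambda_{L-\ell-\rho}$ is within $(3n+2)t\le5\epsilon/8$ of $\bar\phi$. This average differs from $\mathcal A_L\phi$ by $O(1/L)$. We obtain (\ref{annealed}) with $c=t^2/(8k^d)$, and the proof of Theorem \ref{T2} is complete. \qed

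\subsection*{Proof of the consequences}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $\phi$ be the indicator of the event that $|m_w(S^1)|$ or $|R_w|$ differs from $q$ by more than $\epsilon$. It is an even observable, and Theorem \ref{T1}(a) gives $\bar\phi<\epsilon/2$ for large $w$. Theorem \ref{T2}(b) with accuracy $\epsilon/2$ yields (i). For (ii), apply it to $|B_0|^{-1}\sum_{e\in B_0}S^1_eS^2_e$, whose spatial average is $Q_L+O(1/L)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The right side of (\ref{main}) is summable in $L$. Hence, for almost every $\tau$, so is the supremum inside the brackets. Draw the replicas from any Gibbs states at coupling $K$, and condition on the spins outside $\Lambda_L$. The conditional law is $\av{\cdot}_{L,U}$ with
\[
 \|U\|_\infty\le n|B_0|\,|K-K_p|\,N+O(L^{d-1}).
\]
If $K$ is close enough to $K_p$, the Borel--Cantelli lemma gives $\limsup_L|\mathcal A_L\phi-\bar\phi|\le\epsilon$ almost surely. This proves (b). On the line we may let $\epsilon\to0$ along a sequence and let $\phi$ run through a countable spanning set, which proves (a).

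Let $\Gamma_\tau$ be a covariant family, and take $\phi=\chi(\tau)S_A$ with $\chi$ local and $|A|$ even. The joint law of $(\tau,S)$ is translation invariant, so (a) and bounded convergence give
\[
 [\chi\,\Gamma_\tau(S_A)]=[\chi\,\av{S_A}^+].
\]
As $\chi$ is arbitrary, $\Gamma_\tau$ and $\mu_\tau^+$ almost surely have the same even correlations. The average of $\Gamma_\tau$ and its spin reversal is thus $\frac12(\mu_\tau^++\mu_\tau^-)$. Every Gibbs state has a unique decomposition into extremal ones \cite[Theorem 7.26]{Geo}, and $\mu^\pm_\tau$ are extremal. Therefore $\Gamma_\tau=\lambda(\tau)\mu^+_\tau+(1-\lambda(\tau))\mu^-_\tau$.

If $q>0$, then $m_w\to\pm q$ almost surely under $\mu^\pm_\tau$, by Theorem \ref{T1}(a) and the ergodic theorem. The two states are distinct, and $\lambda(\tau)=\Gamma_\tau(\lim_wm_w=q)$ is translation invariant, hence constant. If $q=0$, then $\av{S_i}^+=0$ almost surely. By (\ref{flip}), $\av{S_iG_F}^+=0$ for all $F$, and by (\ref{span}) all odd correlations vanish. Thus $\mu^+_\tau=\mu^-_\tau$.
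\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
Let $Z(h,b)$ be the partition function of one replica with field $h$ and boundary term $b$. Changing $b$ to the plus boundary term changes $\log Z$ by $o(N)$. Convexity in $h$ and Jensen's inequality give, for fixed $h>0$ and uniformly in $\tau$ and $b$,
\begin{equation}\label{lower}
 \av{m_L}_{h,b}\ge\frac1{hN}\log\frac{Z(h,b)}{Z(0,b)}
 \ge\frac1{hN}\log\av{e^{hNm_L}}^+_{\Lambda_L}-o(1)\ge\av{m_L}^+_{\Lambda_L}-o(1).
\end{equation}
The disorder average of $\av{m_L}^+_{\Lambda_L}$ is at least $q$.

Write $m^a=m_w(S^a)$, and let $s_a$ be its sign. The sign is well defined because $|\Lambda_w|$ is odd. The observable
\[
 \Psi=\big||m^1|-q\big|+\big||m^2|-q\big|+|s_1s_2R_w-q|
\]
is even, and $\bar\Psi\to0$ as $w\to\infty$ by Theorem \ref{T1}(a). Put $u_a=q(1-s_a)$. We have
\[
 u_a\le q-m^a+\big||m^a|-q\big|,\qquad
 |m^1-q|\le\big||m^1|-q\big|+u_1,\qquad
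 |R_w-q|\le|s_1s_2R_w-q|+u_1+u_2 .
\]
Together these give
\[
 |m^1-q|+|R_w-q|\le3\Psi+2(q-m^1)+(q-m^2).
\]
Averaging over the translates of the window, we obtain
\[
 |m_L(S^1)-q|+|R_L-q|\le3\mathcal A_L\Psi+2\big(q-m_L(S^1)\big)+\big(q-m_L(S^2)\big)+O(1/L).
\]
Take the thermal average, the supremum over $b^1$ and $b^2$, and the disorder average. By (\ref{lower}), the two magnetization terms contribute at most $o(1)$. By Theorem \ref{T2}(b), the first term contributes at most $3\bar\Psi+3\epsilon+o(1)$ once $h$ is small enough, depending on $w$ and $\epsilon$. Now let $w\to\infty$ and $\epsilon\to0$.
\end{proof}

\section*{Conclusion}

We have proved the delta-function structure of the overlap on the Nishimori line of the finite-range $\pm J$ model on $\Z^d$, for every $p\in(1/2,1)$, with plus boundary condition and in the infinite-volume free state. At regular points, which are all but countably many, the translation-covariant Gibbs states are mixtures of a single pair of pure states. At these points no boundary condition can change the spatial average of an even local observable.

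Two questions remain open here. The first is whether irregular points exist. They would be first-order transitions along the line, and for the ferromagnet the corresponding exceptions were eventually excluded \cite{Bod}. The second concerns the zero-field overlap over a whole free or periodic box. At a regular point, Corollary \ref{C1} confines it asymptotically to $[-q,q]$ and fixes its modulus in most large windows. We have not shown that the sign is the same in distant windows, which would require control of interfaces of vanishing density.

\end{document}
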